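# A SHORT PROOF OF THE LOCAL OPTIMALITY OF ℓp MINIMIZATION FOR SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Gu showed that a $K$-sparse signal is a strict local optimum of equality-constrained $\ell_p$ minimization, $0\le p<1$, whenever the spark of the sensing matrix exceeds $K$. Their theorem covers every sparseness measure with infinite slope at the origin, concave or not. We prove it in this generality from one rescaling inequality, which holds on the entire feasible set. We also give a short proof of their convergence theorem for a smoothed $\ell_p$ penalty, using a known finiteness argument. When the $\ell_p$ null space constant of order $K$ is below one, that proof gives exact recovery of each fixed $K$-sparse signal for all sufficiently small smoothing parameters.

***Index Terms*—** Sparse recovery, $\ell_p$ minimization, sparseness measure, spark, local optimality.

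## 1. INTRODUCTION

A basic task in signal processing is to reconstruct a vector $\mathbf{x}^*\in\mathbb{R}^N$ with few nonzero entries from the measurements

$$\mathbf{y}=\mathbf{A}\mathbf{x}^*, \tag{1}$$

where $\mathbf{A}\in\mathbb{R}^{M\times N}$ and $M<N$. The usual approach is to choose a penalty that favors sparsity and solve

$$\operatorname*{argmin}_{\mathbf{x}}\ J(\mathbf{x})=\sum_{i=1}^N F(|x_i|)\quad\text{subject to}\quad \mathbf{A}\mathbf{x}=\mathbf{y}. \tag{2}$$

Counting the nonzero entries gives an NP-hard problem [1], and $F(s)=s$ gives its convex relaxation [2]. Between them lies $\ell_p$ minimization, where $F(s)=s^p$ and $0<p<1$ [3, 4]. For such non-convex penalties, local and global optimality of $\mathbf{x}^*$ are different questions.

Global optimality is governed by the null space property [4]. On the local side, Ge, Jiang, and Ye [5] identified the local minimizers of the $\ell_p$ problem, $0<p<1$, with basic feasible solutions. The main theorem of Chen and Gu [6] gives a tight spark condition for a much wider class of penalties, which need not be concave or differentiable. Theirs is the only proof for the whole class that we are aware of. More recently, Yu and Huang [7] treated a ratio penalty under the null space property. Chen and Gu also proved a convergence theorem for a smoothed penalty, referring to an argument in [8] for the case $p=0$.

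This paper makes two contributions. The first is a simpler proof of the local optimality theorem. We measure the perturbation of each nonzero entry *relative to that entry*, so that the total loss on the support is a small multiple of $J(\mathbf{x}^*)$ itself. A single entry outside the support then outweighs this loss. The second is a proof of the smoothing theorem that treats all $p\in[0,1)$ together. Its method, reduction to finitely many basic solutions, is taken from concave programming [9–12].

## 2. PRELIMINARY

A vector is $K$-sparse if it has at most $K$ nonzero entries, and feasible if it satisfies the constraint in (2). We write $\mathcal{N}(\mathbf{A})$ for the null space of $\mathbf{A}$, and $\mathbf{z}_S$ for the vector that agrees with $\mathbf{z}$ on $S$ and vanishes elsewhere. We use the convention $0^0=0$, so that $\|\mathbf{x}\|_p^p=\sum_i|x_i|^p$ counts the nonzero entries when $p=0$.

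**Definition 1.** ([4, 6]) A *sparseness measure* is a non-decreasing function $F:[0,\infty)\to[0,\infty)$, not identically zero, such that $F(0)=0$ and $F(s)/s$ is non-increasing for $s>0$. The class $\mathcal{J}$ consists of the penalties $J$ in (2) whose sparseness measure satisfies $F(s)/s\to\infty$ as $s\to0^+$.

**Remark 1.** The class $\mathcal{J}$ contains $\|\cdot\|_p^p$ for $0\le p<1$. It also admits non-concave measures such as $F(s)=\max\{\sqrt{s},s\}$.

**Definition 2.** ([13]) $\mathrm{Spark}(\mathbf{A})$ is the minimum number of nonzero entries of a nonzero vector in $\mathcal{N}(\mathbf{A})$.

**Definition 3.** ([4, 6]) The null space constant $\gamma(\ell_p,\mathbf{A},K)$ is the least $\gamma$ for which

$$\|\mathbf{z}_S\|_p^p\le\gamma\,\|\mathbf{z}_{S^c}\|_p^p\qquad\text{for all }\mathbf{z}\in\mathcal{N}(\mathbf{A})\text{ and }\#S\le K. \tag{3}$$

We call $\mathbf{x}^*$ a *strict local optimum* if $J(\mathbf{x})>J(\mathbf{x}^*)$ for all feasible $\mathbf{x}\ne\mathbf{x}^*$ in some neighborhood of $\mathbf{x}^*$. This is what "local optimum" means in the proofs of [6].

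## 3. MAIN CONTRIBUTION

We begin with the main theorem and the converse that makes it tight.

**Theorem 1.** (Theorem 1 of [6]) Let $\mathbf{x}^*$ be $K$-sparse, let $\mathbf{y}=\mathbf{A}\mathbf{x}^*$, and suppose $\mathrm{Spark}(\mathbf{A})\ge K+1$. Then $\mathbf{x}^*$ is a strict local optimum of (2) for every $J\in\mathcal{J}$.

*Proof.* Given in Section 4.1. □

**Theorem 2.** (Theorem 2 of [6]) If $\mathrm{Spark}(\mathbf{A})=K$, there is a $K$-sparse $\mathbf{x}^*$ that fails to be a strict local optimum of (2), with $\mathbf{y}=\mathbf{A}\mathbf{x}^*$, for every sparseness measure.

*Proof.* Given in Section 4.2. □

**Remark 2.** Our proof of Theorem 1 shares with [6] the principle that an infinite slope off the support beats a linear loss on it. The proof in [6] first restricts the perturbation to be smaller than the least nonzero magnitude of $\mathbf{x}^*$. It then bounds the gain and the loss by separate chord estimates, obtaining two $\ell_1$ norms. Finally it compares these norms through $\ell_2$ norms and singular values of submatrices (equations (9)–(15) there).

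Relative perturbations make the initial restriction unnecessary and reduce the estimates on $F$ to one rescaling property. The gain is simply one term of $J$ and needs no linearization. The only outside fact used is that linear functionals on a finite-dimensional normed space are bounded.

The second subject of [6] is the smoothed penalty

$$J_{p,\sigma}(\mathbf{x})=\sum_{i=1}^N F_{p,\sigma}(|x_i|),\qquad F_{p,\sigma}(s)=\frac{s}{(s+\sigma)^{1-p}},\qquad \sigma>0, \tag{4}$$

which tends pointwise to $\|\mathbf{x}\|_p^p$ as $\sigma\to0^+$.

**Theorem 3.** Let $p\in[0,1)$, let $\mathbf{x}^*$ be $K$-sparse, let $\mathbf{y}=\mathbf{A}\mathbf{x}^*$, and suppose $\gamma(\ell_p,\mathbf{A},K)<1$. There is $\sigma_0>0$, depending on $p$, $\mathbf{A}$, and $\mathbf{x}^*$, such that $\mathbf{x}^*$ is the unique global optimum of (2) with $J=J_{p,\sigma}$ whenever $0<\sigma<\sigma_0$.

*Proof.* Given in Section 4.3. □

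**Remark 3.** Theorem 3 implies Theorem 3 of [6], which states under the same hypotheses that the global optimum $\mathbf{x}^\sigma$ tends to $\mathbf{x}^*$. Exactness at a positive smoothing parameter is known for other concave penalties [9–11], and for (4) with $p=0$ it appears in [12, Theorem 2]. We claim no novelty for this mechanism. In particular, our reduction to a finite set is a variant of [11, Lemmas III.3 and III.4].

## 4. PROOF

Throughout, $T$ denotes the support of $\mathbf{x}^*$.

### 4.1. Proof of Theorem 1

*Proof.* For $a,b\ge0$ and $\lambda\le1$,

$$b\ge\lambda a\quad\Longrightarrow\quad F(b)\ge\lambda F(a). \tag{5}$$

This is trivial if $\lambda\le0$ or $a=0$. Otherwise Definition 1 gives $F(b)\ge F(\lambda a)\ge\lambda F(a)$.

By the spark condition, no nonzero null vector is supported in $T$, so $t=\|\mathbf{z}_{T^c}\|_\infty$ is a norm on $\mathcal{N}(\mathbf{A})$. The linear functionals $\mathbf{z}\mapsto z_i/x_i^*$, $i\in T$, are therefore bounded in absolute value by $Ct$ for some constant $C$. Hence $|x_i^*+z_i|\ge(1-Ct)|x_i^*|$ for $i\in T$. Applying (5) on $T$ and keeping only the largest entry outside $T$, we get, for every nonzero $\mathbf{z}\in\mathcal{N}(\mathbf{A})$,

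$$J(\mathbf{x}^*+\mathbf{z})\ \ge\ (1-Ct)\,J(\mathbf{x}^*)+F(t). \tag{6}$$

The right side exceeds $J(\mathbf{x}^*)$ as soon as $F(t)/t>CJ(\mathbf{x}^*)$. Since $0<t\le\|\mathbf{z}\|_2$ and $J\in\mathcal{J}$, this holds whenever $\|\mathbf{z}\|_2$ is small enough. □

**Remark 4.** The constant $C$ is independent of $F$ and can be written down. For $\mathbf{x}^*\neq\mathbf{0}$, let $\mathbf{B}$ be a left inverse of the matrix with columns $x_i^*\mathbf{a}_i$, $i\in T$, where $\mathbf{a}_i$ is the $i$th column of $\mathbf{A}$. Then $\mathbf{A}\mathbf{z}=\mathbf{0}$ gives $(z_i/x_i^*)_{i\in T}=-\mathbf{B}\mathbf{A}\mathbf{z}_{T^c}$. So $C$ may be taken as the largest absolute row sum of $\mathbf{B}\mathbf{A}$.

### 4.2. Proof of Theorem 2

*Proof.* We recall the argument of [6] for completeness. Take a nonzero $K$-sparse $\mathbf{x}^*\in\mathcal{N}(\mathbf{A})$, so that $\mathbf{y}=\mathbf{0}$. For $0<\lambda<1$, the vector $\lambda\mathbf{x}^*\neq\mathbf{x}^*$ is feasible and satisfies $J(\lambda\mathbf{x}^*)\le J(\mathbf{x}^*)$. These vectors approach $\mathbf{x}^*$ as $\lambda\to1$. □

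### 4.3. Proof of Theorem 3

*Proof.* Let $V$ be the set of feasible vectors whose supports index linearly independent columns of $\mathbf{A}$. Each such support carries at most one feasible vector, so $V$ is finite.

First we compare $\mathbf{x}^*$ with a vector $\mathbf{v}\in V\setminus\{\mathbf{x}^*\}$. Put $\mathbf{z}=\mathbf{v}-\mathbf{x}^*$ and $\gamma=\gamma(\ell_p,\mathbf{A},K)$. By (3), $\mathbf{z}_{T^c}\ne\mathbf{0}$. Subadditivity of $|\cdot|^p$ gives the standard null space estimate [4]

$$\|\mathbf{v}\|_p^p-\|\mathbf{x}^*\|_p^p\ \ge\ \|\mathbf{z}_{T^c}\|_p^p-\|\mathbf{z}_T\|_p^p\ \ge\ (1-\gamma)\|\mathbf{z}_{T^c}\|_p^p\ >\ 0. \tag{7}$$

Since $V$ is finite and $J_{p,\sigma}\to\|\cdot\|_p^p$ pointwise, there is $\sigma_0>0$ such that $J_{p,\sigma}(\mathbf{v})>J_{p,\sigma}(\mathbf{x}^*)$ for all such $\mathbf{v}$ and all $0<\sigma<\sigma_0$.

It remains to show that every feasible $\mathbf{x}\notin V$ has a strictly larger penalty than some member of $V$. The identity

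$$F_{p,\sigma}(s)=(s+\sigma)^p-\sigma(s+\sigma)^{p-1} \tag{8}$$

shows that $F_{p,\sigma}$ is strictly concave with positive derivative on $[0,\infty)$. Thus the weights $w_i=|x_i|F_{p,\sigma}'(|x_i|)$ are positive on the support of $\mathbf{x}$.

As $\mathbf{x}\notin V$, there is a nonzero $\mathbf{u}$, vanishing off that support, with $(u_ix_i)_i\in\mathcal{N}(\mathbf{A})$. Choose its sign so that $\sum_iw_iu_i\ge0$. Then some $u_i$ is positive, and we rescale so that $\max_iu_i=1$. The vector $\mathbf{x}'$ with entries $x_i'=(1-u_i)x_i$ is feasible, has strictly smaller support, and satisfies $|x_i'|-|x_i|=-u_i|x_i|$. The strict tangent-line inequality gives

$$J_{p,\sigma}(\mathbf{x}')<J_{p,\sigma}(\mathbf{x})-\sum_iw_iu_i\le J_{p,\sigma}(\mathbf{x}). \tag{9}$$

After at most $N$ such steps we reach a member of $V$. □

**Remark 5.** For $0<p<1$, the proof in [6] also yields an error bound independent of $\mathbf{x}^*$. This too follows from (8), which together with (4) gives $s^p-\sigma^p\le F_{p,\sigma}(s)\le s^p$. For any $\sigma>0$, a global optimum $\mathbf{x}^\sigma=\mathbf{x}^*+\mathbf{z}$ therefore satisfies $\|\mathbf{x}^\sigma\|_p^p-\|\mathbf{x}^*\|_p^p\le N\sigma^p$. The first two inequalities of (7) hold for every feasible vector, and $\|\mathbf{z}\|_2^p\le\|\mathbf{z}\|_p^p\le(1+\gamma)\|\mathbf{z}_{T^c}\|_p^p$. Hence

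$$\|\mathbf{x}^\sigma-\mathbf{x}^*\|_2\le\left(\frac{1+\gamma}{1-\gamma}N\right)^{1/p}\sigma.$$

## 5. CONCLUSION

When $\mathrm{Spark}(\mathbf{A})\ge K+1$, the single inequality (6) proves that every $K$-sparse signal is a strict local optimum for every penalty in $\mathcal{J}$. When $\gamma(\ell_p,\mathbf{A},K)<1$ and $0\le p<1$, a comparison of finitely many vectors proves that the smoothed problem returns a given $K$-sparse signal exactly once $\sigma$ is small enough. Together with the converse in Section 4.2, these arguments establish all three theorems of [6].
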